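\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PB}{P^B}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clconv}{clconv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\recc}{recc}

\begin{document}

\title{Intersection disjunctions without recession assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\PB$ be a basis cone of a polyhedron, and let $C$ be an open convex set whose closure misses the apex of $\PB$. Towle and Luedtke derived a two-term disjunction for $\PB\setminus C$ under the assumption that every edge of $\PB$ either meets $C$ or points in a recession direction of $C$. We remove this assumption. When $C$ is bounded, we obtain all valid disjunctions of two linear inequalities that cut off the points of $C$ on the edges. Next, we strengthen their multi-term disjunction. We decompose $\PB\setminus C$ itself, rather than a relaxation of it, and describe the closed convex hull of each term by an extended formulation of quadratic size. Towle and Luedtke asked whether their polyhedral relaxations are the convex hulls of their terms. We show that the answer is negative, and we characterize the cases in which they give the closed convex hull.

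\medskip
\noindent\textbf{Keywords:} Reverse convex sets; intersection cuts; disjunctive programming; lifting; extended formulations
\end{abstract}

\section{Introduction}

Removing an open convex set $C$ from a polyhedron $P$ leaves a reverse convex set $P\setminus C$. In mixed-integer nonlinear programming, $P$ is typically the current linear relaxation and $C$ is a region known to be free of feasible points. The classical valid inequality for $P\setminus C$ is the intersection cut of Tuy \cite{tuy} and Balas \cite{balas71}. It is read off from the points where the edges of a basis cone $\PB\supseteq P$ leave $C$, and it requires the apex of $\PB$ to lie in $C$.

Towle and Luedtke \cite{tl} showed that a basis with apex outside $\cl(C)$ is also useful. Their first theorem turns the points where the edges enter and leave $C$ into a disjunction of two linear inequalities. It assumes that each edge missing $C$ points in a recession direction of $C$. When this fails, they replace $C$ by a subset $T^C$, write $\PB\setminus T^C$ as a union of nonconvex terms, and relax each term to a polyhedron.

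Our contribution is to remove the assumption from the first construction and both relaxation steps from the second.
\begin{itemize}
\item Theorem~\ref{thm:two} gives a two-term disjunction with no assumption on the recession cone. Each edge that misses $C$ receives two coefficients, chosen from a planar convex set independently of the other such edges. For bounded $C$, every valid disjunction of two linear inequalities that cuts off the points of $C$ on the edges arises in this way. One such disjunction can yield a cut that no finite sequence of the earlier cuts implies (Proposition~\ref{prop:rank}).
\item Theorem~\ref{thm:multi} gives a multi-term disjunction whose terms have union exactly $\PB\setminus C$, together with the closed convex hull of each term. It implies both disjunctions of \cite{tl}, whichever closed convex relaxations of their terms are used. It also cuts off every point of $C$ on an edge. This last property costs one additional term, which cannot be avoided in general (Proposition~\ref{prop:count}).
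\item Theorem~\ref{thm:question} answers the two convex hull questions of \cite[Section~5]{tl} in the negative, and identifies exactly when each relaxation is the closed convex hull.
\end{itemize}

The rest of this section covers earlier work and two motivating examples. Section~\ref{sec:review} recalls the disjunctions of \cite{tl}. Section~\ref{sec:two} treats two-term disjunctions, and Section~\ref{sec:multi} treats multi-term disjunctions and the convex hulls of their terms.

\subsection{Related literature}

The closest work is \cite{tl}, whose setting we adopt. As there, a disjunction is turned into cuts by intersecting its terms with $P$ and solving the cut-generating linear program (CGLP) of Balas \cite{balas79}. For an apex inside $C$, recession directions were used to strengthen intersection cuts by Glover \cite{glover}, Dey and Wolsey \cite{dw}, and Bienstock et al.\ \cite{bcm}. Balas and Margot \cite{bm} replace the basis cone by a more general polyhedron. A separate line of work constructs the set $C$ (e.g., Serrano \cite{serrano} and Qiu and Davarnia \cite{qd}). We take $C$ as given.

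The qualitative structure of $\clconv(P\setminus C)$ is known. Hillestad and Jacobsen \cite{hj} proved polyhedrality in the bounded differentiable case, and Sen and Sherali \cite{ss} extended it to nondifferentiable constraints and unbounded regions. The extreme points lie on edges of $P$; see Averkov \cite[Theorem~3.1]{averkov}, who also determines the recession cone of the hull when $\recc(C)$ is a linear space. Our Theorem~\ref{thm:hull} is a homogenized form of this classical edge argument. What we add is an explicit description, including the recession directions, for an arbitrary convex set.

Three other ideas are borrowed. Viewing the complement of $C$ as an infinite union of halfspaces is standard (e.g., \cite{serrano}). Forming terms by adding halflines to a convex set comes from \cite{tl}. The independent choice of coefficients in Theorem~\ref{thm:two} is analogous to sequence-independent lifting of a single inequality \cite{gns}.

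\subsection{Motivating examples}

Bienstock et al.\ \cite{bcm} use balls as regions free of feasible points. If $C$ is a ball, the two-term disjunction of \cite{tl} applies only when every edge of $\PB$ meets $C$. If one edge misses $C$, then $T^C$ lies in a proper face of $\PB$. The polyhedral terms of the multi-term disjunction then cover $\PB$ and give no cut.

Difference-of-convex constraints lead to sets $C=\{(x,t): h(x)<t\}$ with $h$ convex. If $h$ is strongly convex, then $\recc(C)$ is a single ray. As soon as two edges miss $C$, the set $T^C$ has lower dimension than $\PB$, and again no cut results. In both examples, our disjunctions exclude a full-dimensional part of $\PB$ whenever at least one edge meets $C$.

\section{Intersection disjunction review}\label{sec:review}

Fix a basis $B$ of $P$, feasible or not, with nonbasic variables $N=\{1,\dots,n\}$. We use these variables as coordinates on the affine hull of $\PB$ and restrict $C$ to that space. Then $P\subseteq\PB=\R^n_+$, the apex is $0$, and the edges are $\R_+e_j$, $j\in N$. We assume $0\notin\cl(C)$.

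Let $N_0$ index the edges that miss $C$. Any other edge $\R_+e_i$ meets $C$ in a set $(\alpha_i,\beta_i)e_i:=\{te_i:\alpha_i<t<\beta_i\}$, where $0<\alpha_i<\beta_i\le+\infty$. We put $i$ in $N_1$ if $\beta_i=+\infty$ and in $N_2$ otherwise. We assume that $N_{12}:=N_1\cup N_2$ is nonempty, since otherwise the edges contain nothing to cut off. With the convention $1/{+\infty}=0$, let
\[
u(x):=\sum_{i\in N_{12}}\frac{x_i}{\alpha_i},\qquad
\ell(x):=\sum_{i\in N_{12}}\frac{x_i}{\beta_i},\qquad
N_0^*:=\{j\in N_0: e_j\notin\recc(C)\}.
\]
A disjunction is \emph{valid} if every point of $\PB\setminus C$ satisfies it. By \cite[Theorem~1]{tl}, if $N_0^*=\emptyset$, then the disjunction
\begin{equation}\label{eq:tl2}
u(x)\le 1\quad\text{or}\quad \ell(x)\ge 1
\end{equation}
is valid. For the general case, define
\begin{align*}
T^C&:=\conv\big(\textstyle\bigcup_{i\in N_{12}}(\alpha_i,\beta_i)e_i\big)+\recc(C),\\
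S_0^C&:=\conv\big(\textstyle\bigcup_{i\in N_{12}}(\alpha_i,+\infty)e_i\big)+\recc(C),\\
S_k^C&:=\conv\big(\textstyle\bigcup_{i\in N_2}[0,\beta_i)e_i\big)-\R_+e_k+\recc(C)\qquad(k\in N_2).
\end{align*}
Then $T^C\subseteq C$, and \cite[Theorem~5]{tl} states that
\begin{equation}\label{eq:tlm}
\PB\setminus T^C=\bigcup_{k\in N_2\cup\{0\}}(\PB\setminus S_k^C).
\end{equation}

\textbf{Notation.} We index the coordinates of $\R^{n+1}$ by $0,\dots,n$ and identify $\R^n$ with $\{z:z_0=0\}$. For $X\subseteq\R^n$, let
\[
\widehat X:=\{t(e_0+x): t>0,\ x\in X\},\qquad K(X):=\cl(\widehat X).
\]
Thus $e_0+x\in K(X)$ if and only if $x\in\cl(X)$. We use the following standard facts about a nonempty convex set $S$ \cite[Sections~6 and~8]{rock}. The cone $K(S)$ is convex, and $K(S)\cap\R^n=\recc(\cl(S))$. If $S$ is open, then $\recc(S)=\recc(\cl(S))$ and $\widehat S$ is open. An open convex cone $L$ satisfies $L+\cl(L)=L$. We set $\cone(\emptyset):=\{0\}$, and the supremum of an empty set of nonnegative numbers is $0$.

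\section{Two-term disjunctions for an arbitrary convex set}\label{sec:two}

We extend \eqref{eq:tl2} by giving coefficients $a_j,b_j\in\R$ to each $j\in N_0$:
\begin{equation}\label{eq:lift}
u(x)-\sum_{j\in N_0}a_jx_j\le1\quad\text{or}\quad \ell(x)+\sum_{j\in N_0}b_jx_j\ge1.
\end{equation}
For any coefficients, \eqref{eq:lift} excludes every point of $C$ on an edge of $\PB$. For $i\in N_{12}$, let
\[
\delta_i:=\frac1{\alpha_i}-\frac1{\beta_i}>0,\qquad
p_i:=\frac1{\delta_i}\Big(e_i+\frac{e_0}{\alpha_i}\Big),\qquad
q_i:=\frac1{\delta_i}\Big(e_i+\frac{e_0}{\beta_i}\Big).
\]
The vectors $p_i$ and $q_i$ represent the two ends of $(\alpha_i,\beta_i)e_i$, so
\begin{equation}\label{eq:pq}
sq_i+tp_i\in\widehat C\qquad\text{for all } s,t>0.
\end{equation}
For $j\in N_0$, define
\[
\Lambda_j:=\{(a,b)\in\R^2: a+b\ge0,\ \ e_j+aq_i+bp_i\in K(C)\ \ \forall i\in N_{12}\}.
\]

\begin{theorem}\label{thm:two}
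Each $\Lambda_j$ is nonempty, closed, and convex, and it contains $(0,0)$ if and only if $e_j\in\recc(C)$. Moreover:
\begin{enumerate}
\item[(i)] If $(a_j,b_j)\in\Lambda_j$ for all $j\in N_0$, then \eqref{eq:lift} is valid.
\item[(ii)] If \eqref{eq:lift} is valid, then $(a_j,b_j)\in\Lambda_j$ for every $j$ with $a_j,b_j\ge0$. The sign condition can be dropped if $\recc(C)\cap\PB$ has dimension at most one.
\item[(iii)] Suppose $C\cap\PB$ is bounded. Up to order and positive scaling, the disjunctions in (i) are the only valid disjunctions of two linear inequalities that exclude every point of $C$ on an edge of $\PB$.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $\Lambda_j$ is closed and convex because $K(C)$ is. The claim about $(0,0)$ follows from $K(C)\cap\R^n=\recc(C)$. By \eqref{eq:pq}, $p_i+q_i$ lies in the open cone $\widehat C$, so $(\tau,\tau)\in\Lambda_j$ for large $\tau$.

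Given coefficients $(a_j,b_j)$, let $w_{ij}:=e_j+a_jq_i+b_jp_i$. Define linear functions on $\R^{n+1}$ by
\[
f(z):=u(z)-z_0-\sum_{j\in N_0}a_jz_j,\qquad g(z):=z_0-\ell(z)-\sum_{j\in N_0}b_jz_j.
\]
A point $x$ violates \eqref{eq:lift} exactly when $f$ and $g$ are both positive at $e_0+x$. The pair $(f,g)$ takes the values $(1,0)$ at $q_i$, $(0,1)$ at $p_i$, and $(0,0)$ at $w_{ij}$.

(i) Let $x\in\PB$ satisfy $s:=f(e_0+x)>0$ and $t:=g(e_0+x)>0$. We show $x\in C$. We have
\[
\sigma:=\sum_{i\in N_{12}}\delta_ix_i=u(x)-\ell(x)=s+t+\sum_{j\in N_0}(a_j+b_j)x_j>0.
\]
Hence the numbers $\theta_i:=\delta_ix_i/\sigma$ are nonnegative and sum to one. We claim that
\begin{equation}\label{eq:identity}
e_0+x=\sum_{i\in N_{12}}\theta_i\Big(sq_i+tp_i+\sum_{j\in N_0}x_jw_{ij}\Big).
\end{equation}
The vector in parentheses equals $(u(x)-1)q_i+(1-\ell(x))p_i+\sum_{j\in N_0}x_je_j$. On the right of \eqref{eq:identity}, coordinate $j\in N_0$ is therefore $x_j$, coordinate $i\in N_{12}$ is $\theta_i\sigma/\delta_i=x_i$, and coordinate $0$ is
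\[
\frac{(u(x)-1)\ell(x)+(1-\ell(x))u(x)}{\sigma}=1.
\]
This proves \eqref{eq:identity}. By \eqref{eq:pq} and the definition of $\Lambda_j$, each vector in parentheses lies in $\widehat C+K(C)=\widehat C$. Thus $x\in C$.

(ii) By validity, every $z\ge0$ with $z_0,f(z),g(z)>0$ lies in $\widehat C$. Adding $\epsilon(p_i+q_i)$ and letting $\epsilon\downarrow0$ gives
\[
W:=\{z\in\R^{n+1}_+: f(z)\ge0,\ g(z)\ge0\}\subseteq K(C).
\]
Fix $j\in N_0$. It suffices to show $w_{ij}\ge0$ for all $i\in N_{12}$. Indeed, then $w_{ij}\in W$, and coordinate $i$ of $w_{ij}$ gives $a_j+b_j\ge0$. If $a_j,b_j\ge0$, then $w_{ij}\ge0$ is immediate.

Now let $\recc(C)\cap\PB$ have dimension at most one, and suppose $w_{ij}\not\ge0$. Let $\tau>0$ be the least number with $z:=w_{ij}+\tau(p_i+q_i)\ge0$. Then $z$ is supported on $\{0,i,j\}$, $z_j=1$, $f(z)=g(z)=\tau$, and $z_0z_i=0$. If $z_0>0$, then $z_i=0$ and $e_j/z_0\in C$, contradicting $j\in N_0$. If $z_0=0$, then for small $\epsilon>0$, the linearly independent vectors $z$ and $z+\epsilon e_i$ lie in $W\cap\R^n\subseteq\recc(C)\cap\PB$. This is also a contradiction.

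(iii) Here $\recc(C)\cap\PB=\{0\}$ and $N_{12}=N_2$. Write the disjunction as ``$\phi\le0$ or $\psi\le0$'' with $\phi,\psi$ affine. Since $0\notin C$, we may assume $\phi(0)\le0$. Fix $i\in N_2$. Both functions are positive on $(\alpha_i,\beta_i)e_i$, so $\phi$ is strictly increasing along $e_i$ and $\phi(\beta_ie_i)>0$. Validity at $\beta_ie_i$ and continuity give $\psi(\beta_ie_i)=0$. Hence $\psi$ is positive at $0$ and at $\alpha_ie_i$. Validity at $\alpha_ie_i$ now gives $\phi(\alpha_ie_i)=0$, so $\phi(0)<0$. Scaling to $\phi(0)=-1$ and $\psi(0)=1$ yields the form \eqref{eq:lift}, and (ii) applies.
\end{proof}

\begin{remark}
If $N_0^*=\emptyset$, the choice $a_j=b_j=0$ recovers \eqref{eq:tl2}. In general, admissible coefficients can be found by line searches. Let $\mu_i:=2/(1/\alpha_i+1/\beta_i)$, so that $\mu_ie_i\in C$, and let $\lambda_{ij}:=\sup\{\lambda\ge0:\mu_ie_i+\lambda e_j\in C\}>0$. Because $p_i+q_i=2(e_0+\mu_ie_i)/(\delta_i\mu_i)$, we may take
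\[
a_j=b_j=\max_{i\in N_{12}}\frac{\delta_i\mu_i}{2\lambda_{ij}}.
\]
\end{remark}

It is not necessary to commit to one point of each $\Lambda_j$. Let $V_j\subseteq\Lambda_j$ be finite and nonempty, and let $\sigma_j(\theta):=\min_{(a,b)\in V_j}\{\theta a+(1-\theta)b\}$ for $\theta\in[0,1]$. Let $\Theta$ consist of $0$, $1$, and the breakpoints of these functions, so $|\Theta|\le2+\sum_{j\in N_0}(|V_j|-1)$. The next result lets one CGLP with $|\Theta|$ terms impose all $\prod_j|V_j|$ disjunctions at once.

\begin{corollary}
A point $x\in\PB$ satisfies \eqref{eq:lift} for all choices $(a_j,b_j)\in\conv(V_j)$, $j\in N_0$, if and only if
\[
\theta(u(x)-1)+(1-\theta)(1-\ell(x))-\sum_{j\in N_0}\sigma_j(\theta)x_j\le0\qquad\text{for some }\theta\in\Theta.
\]
\end{corollary}

\begin{proof}
The first condition says that $\max_{(a,b)}\min_{\theta\in[0,1]}\{\theta f(e_0+x)+(1-\theta)g(e_0+x)\}\le0$. The expression is affine in $(a,b)$ and in $\theta$, so the minimax theorem lets us exchange the two operations. For fixed $\theta$, the maximum is the displayed left-hand side. This function is affine between consecutive points of $\Theta$, so its minimum is attained in $\Theta$.
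\end{proof}

\begin{example}\label{ex:ball}
Let
\[
P=\{x\in\R^3_+: x_1+x_2\le2,\ x_3\le1\},\qquad C=\{x\in\R^3:(x_1-2)^2+(x_2-2)^2+x_3^2<5\}.
\]
At the origin, $N_0=\{3\}$ and $(\alpha_i,\beta_i)=(1,3)$ for $i=1,2$. We have $e_3+q_i+\frac13p_i=e_0+2e_i+e_3\in K(C)$, so $(1,\frac13)\in\Lambda_3$. By Theorem~\ref{thm:two}, each point of $P\setminus C$ satisfies $x_1+x_2+x_3\ge3$ or
\begin{equation}\label{eq:cut}
x_1+x_2-x_3\le1.
\end{equation}
On $P$, the first alternative forces $x_1+x_2=2$ and $x_3=1$. Hence \eqref{eq:cut} is valid for $P\setminus C$. Adding it to $P$ gives the polytope $P^*$ with vertices $0$, $e_1$, $e_2$, $e_3$, $2e_1+e_3$, and $2e_2+e_3$. None of these lies in $C$, so $P^*=\conv(P\setminus C)$.
\end{example}

The earlier cuts cannot reproduce this, even when applied repeatedly. Given a polytope $P'$ and any of its bases, let $T'$ be the convex hull of the points of $C$ on the edges of the basis cone. Call an inequality valid for $P'\setminus T'$ an \emph{edge cut} for $P'$. For bounded $C$, standard intersection cuts and all cuts derived from \eqref{eq:tl2} or \eqref{eq:tlm} are edge cuts.

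\begin{proposition}\label{prop:rank}
In Example~\ref{ex:ball}, no finite sequence of edge cuts, each derived from the polytope obtained so far, implies \eqref{eq:cut}.
\end{proposition}

\begin{proof}
Suppose otherwise, and let $P'$ be the last polytope in the sequence on which \eqref{eq:cut} fails. All polytopes in the sequence lie between $P^*$ and $P$, so the next one is $P^*$. Inequality \eqref{eq:cut} defines the quadrilateral facet $F=\conv\{e_1,e_2,2e_1+e_3,2e_2+e_3\}$ of $P^*$. It must therefore be the cut just added, up to scaling. Thus the points of $P'$ violating \eqref{eq:cut} lie in the corresponding set $T'$. Such points exist and $F\subseteq P'$, so $F\subseteq\cl(T')$.

The four vertices of $F$ are extreme points of the ball $\cl(C)\supseteq\cl(T')$. Hence they are vertices of $\cl(T')$ and lie on the three edges of the basis cone. Two of them share an edge, so that edge lies in the plane of $F$. No three are collinear, so a second edge also lies in this plane. The plane of $F$ is therefore the boundary of one of the inequalities describing $P'$. That inequality holds on $P^*$, so it is \eqref{eq:cut}. This contradicts the choice of $P'$.
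\end{proof}

\section{Multi-term disjunctions and the convex hulls of their terms}\label{sec:multi}

Section~\ref{sec:hull} describes the closed convex hull of a polyhedron minus a convex set. Section~\ref{sec:exact} applies this to an exact decomposition of $\PB\setminus C$, and Section~\ref{sec:question} applies it to the terms of \eqref{eq:tlm}.

\subsection{The closed convex hull of a term}\label{sec:hull}

Let $R\subseteq\R^n$ be a nonempty polyhedron with $K(R)=\cone\{g_i:i\in I\}$, where $I$ is finite. Let $S\subseteq\R^n$ be convex, but not necessarily open. Put $X:=R\setminus S$ and
\[
J:=\{j\in I:g_j\in K(X)\},\qquad M:=I\setminus J.
\]
For $i\in M$ and $j\in J$, let
\[
c_{ij}:=\max\{c\ge0: g_j+cg_i\in K(X)\}.
\]
The maximum exists because the possibly nonconvex cone $K(X)$ is closed, contains $g_j$, and does not contain $g_i$.

\begin{theorem}\label{thm:hull}
Let $Z:=\cone(\{g_j:j\in J\}\cup\{g_j+c_{ij}g_i: i\in M,\ j\in J\})$. Then
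\[
\clconv(R\setminus S)=\{x\in\R^n: e_0+x\in Z\}.
\]
\end{theorem}

\begin{proof}
If $X=\emptyset$, both sides are empty. Otherwise, the generators of $Z$ lie in $K(X)$, and hence in the convex cone $K(\clconv(X))$. This gives the inclusion $\supseteq$. The right-hand side is a polyhedron, so it remains to show $e_0+x\in Z$ for each $x\in X$.

Let $F$ be the face of $R$ containing $x$ in its relative interior. We first find a linear function $h$ on $\R^{n+1}$ such that
\begin{equation}\label{eq:cap}
h(e_0+x)=0,\qquad F^-:=\{x'\in F: h(e_0+x')\le0\}\subseteq\cl(X).
\end{equation}
If $S\cap F=\emptyset$, take $h=0$. Otherwise, separate $x$ from $S\cap F$ within the affine hull of $F$. This gives $h$ such that $x'\mapsto h(e_0+x')$ is zero at $x$, nonnegative on $S\cap F$, and not constant on $F$. It is negative somewhere on $F$, because $x$ is a relative interior point. The points of $F$ where it is negative lie in $X$ and are dense in $F^-$, which proves \eqref{eq:cap}.

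Let $G:=\{z\in K(F):h(z)\le0\}$, which contains $e_0+x$. For $z\in G$ and $\epsilon>0$, the vector $z+\epsilon(e_0+x)$ is a positive multiple of $e_0+x'$ for some $x'\in F^-$. Hence $G\subseteq K(X)$.

The cone $K(F)$ is a face of $K(R)$, so it is generated by the vectors $g_i$ that it contains. By the basic step of the double description method \cite{mrtt}, $G$ is generated by the vectors $g_j\in K(F)$ with $h(g_j)\le0$, together with the vectors
\[
g_j+cg_i,\qquad\text{where } g_i,g_j\in K(F),\quad h(g_j)<0<h(g_i),\quad c=-h(g_j)/h(g_i).
\]
In both cases $g_j\in G\subseteq K(X)$, so $j\in J$. If $i\in J$, then $g_j+cg_i\in Z$. If $i\in M$, then $g_j+cg_i\in K(X)$ gives $c\le c_{ij}$, so this vector lies on the segment from $g_j$ to $g_j+c_{ij}g_i$. Thus $G\subseteq Z$.
\end{proof}

From now on we take $R=\PB$, $I=\{0,\dots,n\}$, and $g_i=e_i$, and we write $x_0:=1$.

\begin{corollary}\label{cor:ef}
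The following are equivalent for $x\in\PB$.
\begin{enumerate}
\item[(i)] $x\in\clconv(\PB\setminus S)$.
\item[(ii)] There is $y\in\R_+^{M\times J}$ with
\begin{equation}\label{eq:ef}
x_i=\sum_{j\in J}c_{ij}y_{ij}\quad\forall i\in M,\qquad \sum_{i\in M}y_{ij}\le x_j\quad\forall j\in J.
\end{equation}
\item[(iii)] For all $v\in\R_+^M$, we have $\sum_{i\in M}v_ix_i\le\sum_{j\in J}x_j\max_{i\in M}c_{ij}v_i$.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition (ii) restates $e_0+x\in Z$. For fixed $(x_j)_{j\in J}$, the vectors $(x_i)_{i\in M}$ allowed by \eqref{eq:ef} form the polytope $\sum_{j\in J}x_j\conv(\{0\}\cup\{c_{ij}e_i:i\in M\})$. Scaling the rows of $y$ shows that this polytope is down-closed in $\R_+^M$. It is therefore described within $\R_+^M$ by its support function on vectors $v\ge0$, which is the right-hand side in (iii).
\end{proof}

To separate $x\in\PB$, we can maximize $\sum_{i\in M}v_ix_i-\sum_{j\in J}t_jx_j$ subject to $c_{ij}v_i\le t_j$, $0\le v\le1$, and $t\ge0$. Linear programs with at most two variables per inequality are solvable in strongly polynomial time \cite{dknov}. Hence so is this separation problem, once the $c_{ij}$ are known.

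The next proposition reduces the computation of $M$ and $c_{ij}$ to $O(n^2)$ searches along lines in $S$ and $\recc(S)$. For $i,j\in N$, let
\begin{gather*}
\alpha_i^S:=\inf\{t\ge0:te_i\in S\},\qquad \beta_j^S:=\sup\{t\ge0:te_j\in S\},\\
\gamma_{ij}:=\sup\{\gamma\ge0:e_i+\gamma e_j\in\recc(S)\}.
\end{gather*}

\begin{proposition}\label{prop:param}
Let $S$ be nonempty with $\recc(S)=\recc(\cl(S))$, as is the case when $S$ is open.
\begin{enumerate}
\item[(i)] We have $0\in M$ if and only if $0\in S$ and $\beta_j^S>0$ for all $j\in N$. In that case, $c_{0j}=1/\beta_j^S$ for $j\in J$.
\item[(ii)] An index $i\in N$ lies in $M$ if and only if $\R_+e_i$ meets $S$ and $\gamma_{ij}>0$ for all $j\in N$. In that case, $c_{ij}=1/\gamma_{ij}$ for $j\in J\cap N$, and $c_{i0}=\alpha_i^S$ if $0\in J$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $0\in M$, then $0\notin\cl(X)$, and the conditions follow. Conversely, the conditions imply that $S$ contains every $x\ge0$ with $\sum_{j\in N}x_j/\beta_j^S<1$. Hence $z_0\le\sum_{j\in N}z_j/\beta_j^S$ on $K(X)$, so $0\in M$ and $c_{0j}\le1/\beta_j^S$. Equality holds because $te_j\in X$ for $t>\beta_j^S$.

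(ii) First, every $d\in\R^n_+\setminus\recc(S)$ lies in $K(X)$. Indeed, $td\notin S$ for all large $t$, since otherwise $d\in K(S)\cap\R^n=\recc(S)$. If $i\in M$, then $te_i\in S$ for large $t$. Also, $e_i+\gamma e_j\notin K(X)$ for small $\gamma>0$, so $\gamma_{ij}>0$.

Conversely, assume the conditions. The case $j=i$ gives $e_i\in\recc(S)$, so $te_i\in S$ for $t>\alpha_i^S$. The closed cone $\recc(S)$ contains $e_j+e_i/\gamma_{ij}$ for all $j\ne i$. Hence $S$ contains every $x\ge0$ with $x_i>\alpha_i^S+\sum_{j\in N\setminus\{i\}}x_j/\gamma_{ij}$, and
\[
z_i\le\alpha_i^Sz_0+\sum_{j\in N\setminus\{i\}}\frac{z_j}{\gamma_{ij}}\qquad\text{for all }z\in K(X).
\]
This gives $i\in M$, $c_{i0}\le\alpha_i^S$, and $c_{ij}\le1/\gamma_{ij}$. Equality holds because $te_i\in X$ for $0\le t<\alpha_i^S$, and $e_i+\gamma e_j\in K(X)$ for $\gamma>\gamma_{ij}$.
\end{proof}

\subsection{An exact multi-term disjunction for $\PB\setminus C$}\label{sec:exact}

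Every point outside $C$ lies in a halfspace that misses $C$. We sort these halfspaces into classes and form one term for each class. For a finite set $E\subseteq\R^{n+1}$, let
\[
C[E]:=\{x\in\R^n: e_0+x\in\widehat C+\cone(E)\}.
\]
This set is open and convex and contains $C$. In particular, its recession cone contains $\recc(C)$. If $E\subseteq\R^n$, it is simply $C+\cone(E)$. With $E_0:=\{e_k:k\in N_2\}$, define
\begin{align*}
C_k&:=C\big[\{-e_k\}\cup\{\beta_ie_i-\beta_ke_k:i\in N_2\}\big]\qquad(k\in N_2),\\
C_-&:=C\big[E_0\cup\{\alpha_ie_i-e_0:i\in N_{12}\}\big],\\
C_+&:=\textstyle\bigcap_{i\in N_{12}}C\big[E_0\cup\{e_0-\alpha_ie_i\}\big].
\end{align*}
For $k\in\mathcal K:=N_2\cup\{-,+\}$, let $Q_k:=\clconv(\PB\setminus C_k)$.

\begin{theorem}\label{thm:multi}
The $|N_2|+2$ sets $C_k$ satisfy
\begin{equation}\label{eq:exact}
\PB\setminus C=\bigcup_{k\in\mathcal K}(\PB\setminus C_k).
\end{equation}
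The disjunction $\bigcup_{k\in\mathcal K}Q_k$ is valid and has the following properties.
\begin{enumerate}
\item[(i)] Each $Q_k$ is a polyhedron with the extended formulation \eqref{eq:ef} for $S=C_k$. This formulation has at most $(n+1)^2/4$ additional nonnegative variables and $n+1$ other constraints.
\item[(ii)] We have $Q_k=\clconv(Q_k\setminus C)$ for each $k$, and $\clconv(\bigcup_kQ_k)=\clconv(\PB\setminus C)$.
\item[(iii)] We have $Q_k\subseteq\clconv(\PB\setminus S_k^C)$ for $k\in N_2$, and $Q_-\cup Q_+\subseteq\clconv(\PB\setminus S_0^C)$.
\item[(iv)] Let $x\in Q_k$ satisfy $x_j=0$ for all $j\in N_0^*$. Then $u(x)\le1$ if $k=-$, and $\ell(x)\ge1$ otherwise. In particular, no $Q_k$ contains a point of $C$ on an edge of $\PB$.
\end{enumerate}
\end{theorem}

\begin{proof}
For \eqref{eq:exact}, we show $C=\bigcap_kC_k$. Let $x\notin C$. There is a linear function $h$ that is positive on $\widehat C$ and satisfies $h(e_0+x)\le0$. If $h\ge0$ on $E$, then $h$ is positive on $\widehat C+\cone(E)$, so $x\notin C[E]$.

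Suppose $h(e_i)<0$ for some $i\in N_2$, and let $k\in N_2$ minimize $h(\beta_ke_k)$. Then $h$ is nonnegative on the vectors defining $C_k$, so $x\notin C_k$. Otherwise, $h\ge0$ on $E_0$. If $h(\alpha_ie_i-e_0)\ge0$ for all $i\in N_{12}$, then $x\notin C_-$. If not, then $x\notin C_+$. This proves \eqref{eq:exact} and validity.

Part (i) is Corollary~\ref{cor:ef}, since $|M|+|J|=n+1$. Part (ii) follows from $\PB\setminus C_k\subseteq Q_k\setminus C$ and \eqref{eq:exact}.

(iii) For $k\in N_2$, the set $C_k$ contains $C-\R_+e_k$, and hence the origin. By convexity, it contains $[0,\beta_i)e_i$ for $i\in N_2$. Its recession cone contains $-e_k$ and $\recc(C)$, so $S_k^C\subseteq C_k$. Likewise, $C[E_0]$ contains $(\alpha_i,+\infty)e_i$ for all $i\in N_{12}$. Therefore $S_0^C\subseteq C[E_0]\subseteq C_-\cap C_+$.

(iv) Recall that $\mu_ie_i\in C$ for $i\in N_{12}$. The vector $(e_0+\mu_ie_i)+(\mu_i/\alpha_i)(e_0-\alpha_ie_i)$ is a positive multiple of $e_0$, so $0\in C_+$. Thus, for every $k\ne-$, the open set $S=C_k$ contains the origin. The standard intersection cut $\sum_{j\in N}x_j/\beta_j^S\ge1$ therefore holds on $Q_k$. We have $\beta_i^S\ge\beta_i$ for $i\in N_{12}$, and $\beta_j^S=+\infty$ for $j\in N_0\setminus N_0^*$. This proves the claim for $k\ne-$.

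Now let $L:=\widehat C+\cone(E_0\cup\{\alpha_ie_i-e_0:i\in N_{12}\})$, an open convex cone. For $i\in N_{12}$, it contains $(e_0+\mu_ie_i)+(\alpha_ie_i-e_0)$, and hence $e_i$. Choose $\eta>0$ such that $\alpha_ie_i+\eta e_j\in L$ for all $i\in N_{12}$ and $j\in N_0^*$. Suppose $x\in\PB$ satisfies $s:=u(x)-1-\sum_{j\in N_0^*}x_j/\eta>0$. The weights $\theta_i:=x_i/(\alpha_iu(x))$ sum to one, and
\[
e_0+x=\sum_{i\in N_{12}}\theta_i\Big(s\alpha_ie_i+(e_0+\alpha_ie_i)+\sum_{j\in N_0^*}\frac{x_j}{\eta}(\alpha_ie_i+\eta e_j)\Big)+\sum_{j\in N_0\setminus N_0^*}x_je_j.
\]
Here $s\alpha_ie_i\in L$, and all other summands lie in $\cl(L)$. Hence $e_0+x\in L$, that is, $x\in C_-$. It follows that $u(x)-\sum_{j\in N_0^*}x_j/\eta\le1$ on $Q_-$, which proves the claim for $k=-$. Finally, a point of $(\alpha_i,\beta_i)e_i$ has $u>1$ and $\ell<1$, so it lies in no $Q_k$.
\end{proof}

By (iii), every cut obtained from closed convex relaxations of the terms of \eqref{eq:tlm} is valid for $\bigcup_k(P\cap Q_k)$. By (iv), the same holds for \eqref{eq:tl2} when $N_0^*=\emptyset$. We do not need the hypothesis $\recc(C)\subseteq\PB$, under which the relaxations in \cite{tl} are developed.

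\begin{remark}
The proof shows that $C_-$ and $C_+$ can be replaced by the single set $C[E_0]$. This preserves \eqref{eq:exact} and (i)--(iii) with $|N_2|+1$ terms, the same number as in \eqref{eq:tlm}. Also, the identity $C=\bigcap_kC_k$ holds in all of $\R^n$. By Theorem~\ref{thm:hull}, we may therefore convexify the terms over any polyhedron $R\supseteq P$ given by generators, including one without a vertex.
\end{remark}

The additional term is necessary if we want both (iii) and the last statement of (iv).

\begin{proposition}\label{prop:count}
For each $m\ge0$, there is a set $C$ with $|N_2|=m$ for which the following holds. Suppose finitely many closed convex sets cover $\PB\setminus C$, none contains a point of $C$ on an edge, and each lies in the closed convex hull of a term of \eqref{eq:tlm}. Then there are at least $m+2$ of these sets.
\end{proposition}

\begin{proof}
Let $n=m+2$, and let $C$ be the set of $x\in(-1,+\infty)^n$ with
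\[
\sum_{i\le m+1}x_i>1,\qquad x_n<1+\sum_{k\le m}x_k,\qquad x_k<2+\sum_{j\in N\setminus\{k\}}x_j\quad(k\le m),
\]
where all indices range over $N$. Then $N_2=\{1,\dots,m\}$, $N_1=\{m+1\}$, and $N_0=\{n\}$. For $k\le m$ and $j\ne k$, we have $\alpha_k=1$ and $e_j+e_k\in\recc(C)$. Any $x\in\PB$ can be written as
\[
x=\xi_ke_k+\sum_{j\in N\setminus\{k\}}x_j(e_j+e_k),\qquad\text{where }\xi_k:=x_k-\sum_{j\in N\setminus\{k\}}x_j.
\]
Thus $x\in S_0^C$ if $\xi_k>1$, and $x\in S_k^C$ if $\xi_k\le0$. The closed convex hull of term $0$ therefore satisfies $\xi_k\le1$ for all $k\le m$, and that of term $k$ satisfies $\xi_k\ge0$. Hence each covering set has at most one of $e_1,\dots,e_{m+1}$ as a recession direction.

The set $\PB\setminus C$ contains the halflines $[2,+\infty)e_k$ for $k\le m$ and $e_n+\R_+e_{m+1}$. So each of $e_1,\dots,e_{m+1}$ is a recession direction of some covering set. A set containing the origin has none of these directions, since it would otherwise contain an entire edge that meets $C$. This gives $m+2$ distinct sets.
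\end{proof}

\subsection{Strength of the earlier polyhedral relaxations}\label{sec:question}

In this section we assume $\recc(C)\subseteq\PB$, as in \cite{tl}. That paper relaxes $\PB\setminus S$ in two cases.
\begin{enumerate}
\item[(A)] For a nonempty $D\subseteq N_{12}$, let $S=\conv(\bigcup_{i\in D}(\alpha_i,+\infty)e_i)+\recc(C)$. This includes $S_0^C$. Set $\omega_i:=1/\alpha_i$ and $\rho:=1$.
\item[(B)] For $k\in N_2$, let $S=S_k^C$ and $D:=\{i\in N:e_i\in\recc(S)\}$, and suppose $N_0\not\subseteq D$. Set $\omega_i:=1$ and $\rho:=0$.
\end{enumerate}
Let $M':=\{i\in D:\gamma_{ij}>0\ \forall j\in N\setminus D\}$, and let $\kappa_{ij}:=\omega_i/\gamma_{ij}$ for $i\in M'$ and $j\in N\setminus D$. Consider the inequalities
\begin{equation}\label{eq:family}
\sum_{i\in M'}v_i\omega_ix_i-\sum_{j\in N\setminus D}x_j\max_{i\in M'}v_i\kappa_{ij}\le\rho.
\end{equation}
The inequalities of \cite[Theorems~3 and~6]{tl} are those with $v\in\{0,1\}^{M'}$. Let $H$ be the set of $x\in\PB$ satisfying them. Towle and Luedtke ask, in both cases, whether $H$ is the convex hull of $\PB\setminus S$.

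\begin{theorem}\label{thm:question}
In cases (A) and (B), $\clconv(\PB\setminus S)$ is the set of $x\in\PB$ satisfying \eqref{eq:family} for all $v\in[0,1]^{M'}$. It equals $H$ if and only if, for each $j\in N\setminus D$, the number $\kappa_{ij}$ does not depend on $i\in M'$. In that event, the single inequality with $v=(1,\dots,1)$ suffices. Otherwise, some linear function is bounded above on $\PB\setminus S$ and unbounded above on $H$.
\end{theorem}

\begin{proof}
Let $\Gamma:=\recc(C)+\cone\{e_i:i\in D\}$ in case (A), and $\Gamma:=\recc(C)-\R_+e_k$ in case (B). In each case, no nonzero vector of one summand is the negative of a vector of the other, so $\Gamma$ is closed \cite[Corollary~9.1.3]{rock}. We have $S+\Gamma=S$, and $\cl(S)$ is a polytope plus $\Gamma$. Hence $\recc(S)=\recc(\cl(S))=\Gamma$, and Proposition~\ref{prop:param} applies.

In case (A), every point of $S$ satisfies $\sum_{i\in D}x_i/\alpha_i>1$. Thus $0\notin S$, only the edges indexed by $D$ meet $S$, and $\alpha_i^S=\alpha_i$ for $i\in D$.

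In case (B), $0\in S$, so $\alpha_i^S=0$ for all $i$. We claim $\beta_j^S=0$ for $j\in N_0\setminus D$. Suppose $te_j=y-\lambda e_k+d$, where $t>0$, $\lambda\ge0$, $y\ge0$ is supported on $N_2$, and $d\in\recc(C)$. Since $d\ge0$, comparing coordinates gives $y=y_ke_k$ with $y_k\le\lambda$. Then $te_j\in\Gamma$, contradicting $j\notin D$.

In both cases, $\gamma_{ij}=+\infty$ for $i,j\in D$. Proposition~\ref{prop:param} now gives $0\in J$ and $M=M'$. For $i\in M$, it also gives
\[
\omega_ic_{i0}=\rho,\qquad c_{ij}=0\quad(j\in D\setminus M),\qquad \omega_ic_{ij}=\kappa_{ij}\quad(j\in N\setminus D).
\]
Corollary~\ref{cor:ef}(iii), with $v_i\omega_i$ in place of $v_i$, yields \eqref{eq:family} for $v\ge0$ with right-hand side $\rho\max_iv_i$. The first statement follows by scaling $v$.

If $\kappa_{ij}$ does not depend on $i$, the left-hand side of \eqref{eq:family} is at most $\max_iv_i$ times its value for $v=(1,\dots,1)$. That one inequality then implies all the others.

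Otherwise, there are $i,i'\in M$ and $j\in N\setminus D$ with $\kappa_{ij}>\kappa_{i'j}$. Both numbers are positive, because each vanishes exactly when $e_j\in\Gamma$. Let
\[
d:=e_j+\frac{\kappa_{ij}-\kappa_{i'j}}{\omega_i}\,e_i+\frac{\kappa_{i'j}}{\omega_{i'}}\,e_{i'}.
\]
For binary $v$, we have $v_i(\kappa_{ij}-\kappa_{i'j})+v_{i'}\kappa_{i'j}\le\max\{v_i\kappa_{ij},v_{i'}\kappa_{i'j}\}$. Hence the left-hand side of \eqref{eq:family} is nonpositive at $d$, and $\R_+d\subseteq H$. Now take $v_{i'}=1$, $v_i=\kappa_{i'j}/\kappa_{ij}$, and all other entries zero. The left-hand side of \eqref{eq:family} is then at most $\rho$ on $\PB\setminus S$, but its value at $d$ is $v_i(\kappa_{ij}-\kappa_{i'j})>0$.
\end{proof}

\begin{example}
The gap occurs in both cases. For (A), let
\[
C=\{x\in(-1,+\infty)^3: x_1+x_2>1,\ x_3<x_1+2x_2\},
\]
and let $D=N_{12}=\{1,2\}$, so that $S=S_0^C$. Then $\alpha_1=\alpha_2=1$, $\kappa_{13}=1$, and $\kappa_{23}=\frac12$. Within $\R^3_+$, the set $H$ is given by
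\[
x_1-x_3\le1,\qquad x_2-\tfrac12x_3\le1,\qquad x_1+x_2-x_3\le1.
\]
It contains the ray through $(1,1,2)$. The choice $v=(\frac12,1)$ gives the valid inequality $x_1+2x_2-x_3\le2$, whose left-hand side is unbounded on this ray.

For (B), let
\[
C=\{x\in(-1,+\infty)^4: x_4>1,\ x_3+x_4<2+x_1+2x_2\}.
\]
Here $N_2=\{4\}$ and $N_0=\{1,2,3\}$. For $k=4$, we get $D=M'=\{1,2\}$, with $\kappa_{1j}=1$ and $\kappa_{2j}=\frac12$ for $j=3,4$. The point $(1,1,2,0)\in H$ violates the valid inequality $x_1+2x_2\le x_3+x_4$.
\end{example}

\section{Discussion and future work}

Theorems~\ref{thm:two} and~\ref{thm:multi} apply to every basis with apex outside $\cl(C)$ and at least one edge meeting $C$. The results of Section~\ref{sec:hull} do not depend on the position of the apex. In particular, they describe $\clconv(\PB\setminus C)$ when the apex lies in $C$ or on its boundary.

Two matters remain open. First, when $\recc(C)\cap\PB$ has dimension at least two, Theorem~\ref{thm:two} characterizes only the valid nonnegative coefficients. For coefficients of arbitrary sign, we have proved sufficiency but not necessity. Second, we treat the line search parameters as exact and have not tested the cuts computationally. The parameters of the sets $C_k$ generally require convex programs, so it would be useful to know when the multi-term disjunction justifies its cost over the two-term one.

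\end{document}
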